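\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Sharp Tolerances and Step Sizes for Infeasibility Detection with the Proportional-Integral Projected Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proportional-integral projected gradient method (PIPG) detects infeasibility in conic optimization through the limit of the differences of its iterates. Yu and Topcu proved this for exact projections and for step sizes that make the iteration averaged. They asked what happens with approximate projections and with larger steps. We answer both questions. Let the projection tolerances $\epsilon_j$ be nonincreasing, and let the objective and constraint matrices have norms at most $\lambda$ and $\nu>0$. Then their conclusions hold for every problem and every run if and only if $\epsilon_j=o(1/\sqrt j)$ and the step size satisfies $3\alpha^2\nu^2+2\alpha\lambda<4$. In particular, the errors need not be summable, and the iteration need not be nonexpansive in any norm. With any slower tolerance sequence, PIPG can report infeasibility infinitely often on a strictly feasible problem in three variables.
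\end{abstract}

\section{Introduction}
We consider the conic optimization problem
\begin{equation}\label{opt}
\underset{z}{\text{minimize}}\ \ \tfrac12z^\top Pz+q^\top z\qquad\text{subject to}\ \ Hz-g\in\K,\ \ z\in\D,
\end{equation}
with a positive semidefinite matrix $P\in\R^{n\times n}$, a matrix $H\in\R^{m\times n}$, a closed convex cone $\K\subseteq\R^m$ and a closed convex set $\D\subseteq\R^n$.

A \emph{certificate of primal infeasibility} is a vector $\bar w$ in the polar cone of $\K$ with $\inf_{z\in\D}\ip{Hz-g}{\bar w}>0$. A \emph{certificate of dual infeasibility} is a recession direction $\bar z$ of $\D$ with $H\bar z\in\K$, $P\bar z=0$ and $\ip q{\bar z}<0$.

Yu and Topcu \cite[Thm.~1]{YT} showed that the proportional-integral projected gradient method (PIPG) finds such certificates without solving linear systems. The differences of its iterates converge. A nonzero limit contains a certificate, and a zero limit means that the optimality conditions hold asymptotically. Their theorem requires exact projections and a step size $\alpha$ with
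\begin{equation}\label{old}
4\alpha^2\nu^2+2\alpha\lambda<4,\qquad\lambda\ge\norm P,\quad\nu\ge\norm H.
\end{equation}
They close with two questions: can the step size be larger, and what survives if the projections are approximate?

Both questions lead outside the usual argument, which views the method as the exact iteration of an averaged operator. Nonsummable errors can carry the iterates arbitrarily far from every exact orbit. With larger steps, the operator can fail to be nonexpansive in every norm. Moreover, an infeasible problem has no saddle point on which to center a Lyapunov function.

We prove that all conclusions of \cite[Thm.~1]{YT} hold whenever the projection errors in iteration $j$ are at most $\epsilon_j$ and
\[
\lim_{k\to\infty}\sum_{j=k}^{2k}\epsilon_j^2=0,\qquad3\alpha^2H^\top H+2\alpha P\prec4I.
\]
The first condition admits every square-summable sequence and every sequence of order $o(1/\sqrt j)$. The earlier guarantees of this type that we know for splitting methods require summable errors and an averaged iteration.

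We also prove that both conditions are sharp. The first is necessary for every nonincreasing tolerance sequence, and the second is necessary for every pair $(P,H)$. If the errors only tend to zero, the certificates can still be recovered from the normalized iterates.

Section~\ref{sec:prelim} fixes notation and reviews earlier work. Section~\ref{sec:main} presents the main results. Section~\ref{sec:app} carries the tolerance condition over to other splitting methods, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries and related work}\label{sec:prelim}

\subsection{Notation and preliminaries}
We write $\norm\cdot$ for the Euclidean norm and the induced matrix norm, and $[z]_i$ for the $i$-th entry of $z$. For a nonempty closed convex set $\D$, the symbols $\pi_\D$, $N_\D$ and $\rec\D$ denote the projection, the normal cone (empty outside $\D$) and the recession cone. Recall that $y=\pi_\D[z]$ if and only if $z-y\in N_\D(y)$. The polar cone of $\K$ is $\K^\circ$. For any sequence, $\Delta a_j=a_j-a_{j-1}$. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on iteration indices.

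The optimality conditions of \eqref{opt} read $0\in F(z,w)$, where
\[
F(z,w)=\big(Pz+q+H^\top w+N_\D(z)\big)\times\big(g-Hz+N_{\K^\circ}(w)\big).
\]
This operator is the sum of a normal cone operator and a monotone affine map, so it is maximally monotone. The closure of the range of a maximally monotone operator is convex \cite[Cor.~21.14]{BC}. Given $\alpha>0$, we can therefore define $\bar x=(\bar z,\bar w)$ by
\begin{equation}\label{xbar}
-\bar x/\alpha=\text{the element of least norm in the closure of the range of }F.
\end{equation}

A map $T:\R^p\to\R^p$ is \emph{averaged} if there is $\kappa>0$ such that, for all $\xi$ and $\zeta$,
\begin{equation}\label{avg}
\norm{T\xi-T\zeta}^2+\kappa\norm{(T\xi-\xi)-(T\zeta-\zeta)}^2\le\norm{\xi-\zeta}^2.
\end{equation}

\begin{lemma}[{\cite{BBR}; see also \cite[Lem.~5.1]{BGSB}}]\label{lem:bbr}
If $T$ is averaged, the closure of the range of $T-I$ is convex. Its element $\bar\xi$ of least norm, the minimal-displacement vector, satisfies $T^{j+1}\zeta-T^j\zeta\to\bar\xi$ for every $\zeta$.
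\end{lemma}

\subsection{Infeasibility detection via splitting methods}

\subsubsection{Exact iterations}
Lemma~\ref{lem:bbr} underlies infeasibility detection for Douglas--Rachford splitting and ADMM \cite{BGSB,Ban}, for the primal-dual hybrid gradient method \cite{ADLL,JMV}, and for PIPG \cite{YT}, which is a form of the Condat--V\~u method \cite{Con,Vu}. The extrapolated PIPG of \cite{xPIPG} adds relaxation and a dual step size $\beta$, under the condition $\alpha\beta\nu^2+\alpha\lambda<1$. Baicev et al.\ \cite{BPMS} treat a closely related preconditioned iteration, which they show to be averaged under a matrix version of \eqref{old}. Park and Ryu \cite{PR} accelerate detection for nonexpansive operators. For linear programs, \cite{PAPC} derives approximate certificates for a predictor--corrector method.

\subsubsection{Inexact iterations}
The closest result is due to Rontsis, Goulart and Nakatsukasa \cite{RGN}. They prove that ADMM detects infeasibility when its errors are summable, and the solver in \cite{GeNIOS} relies on their theorem. Andrews, Carpentier and Taylor \cite{ACT} study inexact augmented Lagrangian and proximal point methods on infeasible problems.

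The exponent $1/2$ appears in the work of Bravo, Cominetti and Pavez-Sign\'e \cite{BCP}. Their bounds give vanishing Krasnosel'skii--Mann residuals for errors of order $j^{-a}$ with $a>1/2$. They assume that the images of the iterates stay bounded, which excludes the runs that produce certificates.

\subsubsection{Larger step sizes}
When a saddle point exists, the classical bound on the product of the step sizes can be enlarged by the factor $4/3$ for several primal-dual methods \cite{HMY,LY1,LY2,BUG}. From this literature we borrow the idea of using monotonicity between consecutive iterates to compensate for an indefinite metric. We also borrow the use of a linear instance to show that a step-size bound is tight. What is new here is an argument that needs no saddle point and tolerates nonsummable errors.

\section{Inexact proportional-integral projected gradient method}\label{sec:main}
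Algorithm~\ref{alg} is PIPG with both projections computed to within a tolerance. A \emph{run} is any sequence that it can generate, so the errors may be adversarial. The exact projections $\hat w^j$ and $\hat z^j$ appear only in the analysis. For $\epsilon_j\equiv0$ this is the iteration of \cite{YT}.

\begin{algorithm}[ht]
\caption{Inexact PIPG for optimization \eqref{opt}}\label{alg}
\begin{algorithmic}[1]
\Require step size $\alpha>0$, tolerances $\epsilon_j\ge0$, initial values $z^1,v^1$
\For{$j=1,2,\ldots$}
\State find $w^{j+1}$ within distance $\epsilon_j$ of $\hat w^{j+1}=\pi_{\K^\circ}[v^j+\alpha(Hz^j-g)]$
\State find $z^{j+1}$ within distance $\epsilon_j$ of $\hat z^{j+1}=\pi_\D[z^j-\alpha(Pz^j+q+H^\top w^{j+1})]$
\State $v^{j+1}=w^{j+1}+\alpha H(z^{j+1}-z^j)$
\EndFor
\end{algorithmic}
\end{algorithm}

The test in \cite{YT} reports primal infeasibility when $\norm{w^j-w^{j-1}}$ exceeds a small threshold, and dual infeasibility when $\norm{z^j-z^{j-1}}$ does. We analyze it under the following assumptions.

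\begin{assumption}\label{a:opt}
$P$ is symmetric positive semidefinite. The set $\D$ and the cone $\K$ are nonempty, closed and convex.
\end{assumption}
\begin{assumption}\label{a:step}
$3\alpha^2H^\top H+2\alpha P\prec4I$.
\end{assumption}
\begin{assumption}\label{a:err}
$\sum_{j=k}^{2k}\epsilon_j^2\to0$ as $k\to\infty$.
\end{assumption}

Multiplying $P,q,H,g$ by $\alpha$ and using step size one changes neither the runs nor $\bar x$. We therefore take $\alpha=1$ in \eqref{n1}--\eqref{V3} and in Appendices~\ref{app:energy}--\ref{app:diff}.

We first move the errors inside the projections. Put
\[
x_j=(z_j,w_j)=(\hat z^{j+2},\hat w^{j+3})\in\D\times\K^\circ\quad(j\ge0),\qquad r_j=(p_j,d_j)=x_j-x_{j-1}\quad(j\ge1).
\]
Eliminating $v^j$ from Algorithm~\ref{alg} gives, for $j\ge1$,
\begin{align}
s_j&:=e_j-p_j-Pz_{j-1}-q-H^\top w_{j-1}\in N_\D(z_j),\label{n1}\\
y_j&:=f_j-d_j+H(z_j+p_j)-g\in N_{\K^\circ}(w_j),\label{n2}
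\end{align}
for vectors $e_j,f_j$ with $\delta_j:=\norm{e_j}+\norm{f_j}\le C(\epsilon_j+\epsilon_{j+1})$. Equivalently,
\begin{equation}\label{incl}
(e_j,f_j)-Mr_j\in F(x_j),\qquad M=\begin{bmatrix}I-P&-H^\top\\-H&I\end{bmatrix}.
\end{equation}
We write $Q(x)=\ip x{Mx}$. Under Assumption~\ref{a:step}, this form may be indefinite.

The following proposition takes the place of averagedness. Its energy does not refer to a saddle point, and the errors increase it only through their squares.

\begin{proposition}\label{prop:energy}
Let Assumptions~\ref{a:opt} and~\ref{a:step} hold and let $\epsilon_j\to0$. For every run there are real numbers $V_j$ such that, for all $j\ge3$,
\begin{gather}
V_j+c\norm{\Delta r_j}^2\le V_{j-1}+C(\delta_{j-1}^2+\delta_{j-2}^2),\label{V1}\\
V_j\ge\tfrac14\norm{r_j}^2-C,\label{V2}\\
\big|V_j-3\norm{r_j}^2\big|+\big|V_j-3Q(r_j)\big|\le C\eta_j,\label{V3}
\end{gather}
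where $\eta_j=(\norm{\Delta r_j}+\delta_j+\delta_{j-1})(\norm{r_j}+\norm{r_{j-1}})$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:energy}.\end{proof}

\begin{remark}
No change of norm reduces Assumption~\ref{a:step} to the averaged case. Take $n=m=1$, $P=0$, $q=1$, $g=0$, $\D=\K^\circ=\R_+$ and $\sigma=\alpha H\in(1,2/\sqrt3)$. Consider the exact map $(z^j,v^j)\mapsto(z^{j+1},v^{j+1})$. There is a nonempty open set on which both projections return zero, and another on which both act as the identity. The Jacobians there are
\[
J_0=\begin{bmatrix}0&0\\-\sigma&0\end{bmatrix},\qquad J_1=\begin{bmatrix}1-\sigma^2&-\sigma\\\sigma(1-\sigma^2)&1-\sigma^2\end{bmatrix}.
\]
If the map were nonexpansive in some norm, both would have induced norm at most one. But $J_1J_0$ has the eigenvalue $\sigma^2>1$.
\end{remark}

The next lemma shows that $\bar x$ carries the certificates. Identities of this kind are known \cite{Ban,YT,xPIPG,JMV}. We include a short proof that does not involve any iteration.

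\begin{lemma}\label{lem:cert}
Under Assumption~\ref{a:opt}, we have $\bar z\in\rec\D$, $\bar w\in\K^\circ$, $H\bar z\in\K$, $P\bar z=0$, $\ip{H\bar z}{\bar w}=0$, and
\[
\ip q{\bar z}=-\tfrac1\alpha\norm{\bar z}^2,\qquad\inf_{z\in\D}\ip{Hz-g}{\bar w}=\tfrac1\alpha\norm{\bar w}^2.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:cert}.\end{proof}

\begin{lemma}\label{lem:norm}
If Assumptions~\ref{a:opt} and~\ref{a:step} hold and $\epsilon_j\to0$, then $x_k/k\to\bar x$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:norm}.\end{proof}

\begin{lemma}\label{lem:diff}
If Assumptions~\ref{a:opt}--\ref{a:err} hold, then $r_k\to\bar x$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:diff}.\end{proof}

These lemmas give the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:opt}--\ref{a:err} hold, and let $\bar z\in\rec\D$ and $\bar w\in\K^\circ$ be given by \eqref{xbar}. Every run of Algorithm~\ref{alg} satisfies
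\begin{equation}\label{limits}
\lim_{j\to\infty}(z^j-z^{j-1})=\bar z,\qquad\lim_{j\to\infty}(w^j-w^{j-1})=\bar w.
\end{equation}
Moreover:
\begin{enumerate}
\item If $\bar z=0$ and $\bar w=0$, then
\[
\dist\big(-P\hat z^j-q-H^\top\hat w^j,\,N_\D(\hat z^j)\big)\to0,\qquad\dist\big(H\hat z^j-g,\,N_{\K^\circ}(\hat w^j)\big)\to0.
\]
\item If $\bar w\ne0$, then $\inf_{z\in\D}\ip{Hz-g}{\bar w}>0=\sup_{y\in\K}\ip y{\bar w}$.
\item If $\bar z\ne0$, then $H\bar z\in\K$, $P\bar z=0$ and $\ip q{\bar z}<0$.
\end{enumerate}
If Assumption~\ref{a:err} is weakened to $\epsilon_j\to0$, every run still satisfies $z^j/j\to\bar z$ and $w^j/j\to\bar w$.
\end{theorem}
\begin{proof}
Since $z^j-\hat z^j\to0$ and $w^j-\hat w^j\to0$, Lemma~\ref{lem:diff} gives \eqref{limits} and Lemma~\ref{lem:norm} gives the last claim. Statement~1 follows from \eqref{n1} and \eqref{n2}, because $r_j\to0$ and $\delta_j\to0$. Statements~2 and~3 follow from Lemma~\ref{lem:cert}.
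\end{proof}

Statement~1 uses the exact projections because $z^j$ and $w^j$ may lie outside $\D$ and $\K^\circ$, where the normal cones are empty. For $\epsilon_j\equiv0$ and step sizes satisfying \eqref{old}, we recover \cite[Thm.~1]{YT}. A separate dual step size $\beta$ amounts to multiplying $H$ and $g$ by $\sqrt{\beta/\alpha}$, so it is covered when $3\alpha\beta H^\top H+2\alpha P\prec4I$.

The next theorem shows that Assumptions~\ref{a:step} and~\ref{a:err} are sharp.

\begin{theorem}\label{thm:sharp}
Let $\alpha>0$.
\begin{enumerate}
\item Suppose that $P\succeq0$ and $H$ violate Assumption~\ref{a:step}. Then the solvable problem with $\D=\R^n$, $\K=\{0\}$, $q=0$ and $g=0$ has an exact run along which $z^j-z^{j-1}$ does not converge.
\item Suppose that $(\epsilon_j)$ is nonincreasing and $\sqrt j\,\epsilon_j\not\to0$. Fix $\sigma\in(0,1)$ and $(z^1,v^1)\in\R^3\times\R$. Then there is a problem satisfying Assumption~\ref{a:opt} with
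\[
n=3,\quad m=1,\quad P=0,\quad\alpha\norm H=\sigma,\quad\K=\{0\},\quad g=0,\quad0\in\operatorname{int}\D,\quad\bar x=0,
\]
and a run from $(z^1,v^1)$ such that $\limsup_j|w^j-w^{j-1}|>0$. Only the projection onto $\D$ is inexact in this run.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

The problem in the second statement is strictly feasible, and exact PIPG satisfies its optimality conditions asymptotically. Yet for every small enough threshold, the inexact run triggers the primal infeasibility test infinitely often.

\begin{corollary}\label{cor}
Fix $\alpha>0$, $\lambda\ge0$, $\nu>0$ and nonincreasing tolerances $(\epsilon_j)$. The limits \eqref{limits} hold for all runs on all problems satisfying Assumption~\ref{a:opt}, $\norm P\le\lambda$ and $\norm H\le\nu$ if and only if
\[
\epsilon_j=o(1/\sqrt j)\qquad\text{and}\qquad\alpha<\frac4{\lambda+\sqrt{\lambda^2+12\nu^2}}.
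\]
\end{corollary}
\begin{proof}
The bound on $\alpha$ is equivalent to $3\alpha^2\nu^2+2\alpha\lambda<4$, and $\sum_{j=k}^{2k}\epsilon_j^2\le(k+1)\epsilon_k^2$. So Theorem~\ref{thm:main} gives sufficiency. For necessity, apply the first statement of Theorem~\ref{thm:sharp} with the scalars $P=\lambda$ and $H=\nu$, and the second with $\sigma<\min\{1,\alpha\nu\}$.
\end{proof}

\section{Applications to other splitting methods}\label{sec:app}
Assumption~\ref{a:err} also suffices for every averaged operator, and in that setting the proof is short.

\begin{proposition}\label{prop:avg}
Let $T$ be averaged with minimal-displacement vector $\bar\xi$. If $\norm{\xi^{j+1}-T\xi^j}\le\epsilon_j$ and Assumption~\ref{a:err} holds, then $\xi^{j+1}-\xi^j\to\bar\xi$.
\end{proposition}
\begin{proof}
Put $\rho^j=T\xi^j-\xi^j$ and $e^j=\xi^{j+1}-T\xi^j$. For the pair $\xi^{j+1},\xi^j$, inequality \eqref{avg} reads
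\[
\norm{\rho^{j+1}+e^j}^2+\kappa\norm{\rho^{j+1}-\rho^j}^2\le\norm{\rho^j+e^j}^2.
\]
Expanding and using Young's inequality gives $\norm{\rho^{j+1}}^2\le\norm{\rho^j}^2+\epsilon_j^2/\kappa$.

Let $\zeta^j=T^{j-1}\xi^1$ and $S_k=\sum_{j\le k}\epsilon_j$. The Cauchy--Schwarz inequality on dyadic intervals gives $S_k=o(\sqrt k)$. Since $\norm{\xi^j-\zeta^j}\le S_{j-1}$, inequality \eqref{avg} yields
\[
\norm{\xi^{j+1}-\zeta^{j+1}}^2\le\norm{\xi^j-\zeta^j}^2-\kappa\norm{\rho^j-(\zeta^{j+1}-\zeta^j)}^2+S_j^2-S_{j-1}^2.
\]
Hence $\sum_{j\le k}\norm{\rho^j-(\zeta^{j+1}-\zeta^j)}^2=o(k)$. By Lemma~\ref{lem:bbr}, there are indices $j(k)\in[k/2,k]$ with $\rho^{j(k)}\to\bar\xi$. The first paragraph and Assumption~\ref{a:err} then give $\limsup_k\norm{\rho^k}\le\norm{\bar\xi}$. Finally, $\bar\xi$ has least norm in a convex set containing $\rho^k$, so $\norm{\rho^k-\bar\xi}^2\le\norm{\rho^k}^2-\norm{\bar\xi}^2$. Thus $\rho^k\to\bar\xi$, and also $e^k\to0$.
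\end{proof}

The proof works in any inner-product norm. It therefore applies to the Douglas--Rachford operator, where it replaces the summability hypothesis of \cite[Thm.~3.1]{RGN} by Assumption~\ref{a:err}. It also applies to extrapolated PIPG, which is averaged by \cite[Lem.~2]{xPIPG} when $\alpha\beta\nu^2+\alpha\lambda<1$ and the relaxation parameter lies in $(0,2)$.

\section{Conclusions}\label{sec:concl}
We determined the step sizes and the nonincreasing tolerances for which the differences of the PIPG iterates always converge to the vector $\bar x$ that carries the certificates. This answers the two questions in \cite{YT}.

Three questions remain. We do not claim that Assumption~\ref{a:err} is necessary for tolerances that are not monotone. We have not determined whether slower tolerances suffice on smaller classes, such as problems with a primal-dual solution. For extrapolated PIPG, we have weakened the condition on the errors but not the condition on the step sizes.

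\appendix

\section{Proof of Proposition~\ref{prop:energy}}\label{app:energy}
Write $h_j=Hp_j$. Monotonicity of the normal cones gives
\[
\ip{s_j-s_{j-1}}{p_j}\ge0,\qquad\ip{y_j-y_{j-1}}{d_j}\ge0,\qquad\ip{y_j-y_{j-2}}{d_j+d_{j-1}}\ge0.
\]
By \eqref{n1} and \eqref{n2}, these inequalities are
\begin{align}
I^1_j&:=\ip{\Delta p_j+Pp_{j-1}}{p_j}+\ip{d_{j-1}}{h_j}\le\ip{\Delta e_j}{p_j},\label{I1}\\
I^2_j&:=\ip{\Delta d_j-2h_j+h_{j-1}}{d_j}\le\ip{\Delta f_j}{d_j},\label{I2}\\
I^3_j&:=\ip{d_j-d_{j-2}-2h_j-h_{j-1}+h_{j-2}}{d_j+d_{j-1}}\le\ip{f_j-f_{j-2}}{d_j+d_{j-1}}.\label{I3}
\end{align}
We add them with weights $6$, $2$ and $1$. Define
\begin{align*}
E_j&=3\norm{p_j}^2-4\ip{h_j}{d_j}+\tfrac73\norm{d_j}^2+\tfrac1{18}\norm{d_j+d_{j-1}}^2+\norm{\tfrac32\Delta h_j+\tfrac43d_{j-1}-\tfrac23d_j}^2,\\
A_j&=\norm{\tfrac32\Delta h_{j-1}-\tfrac43\Delta d_{j-1}-\tfrac13\Delta d_j}^2+\tfrac1{18}\norm{\Delta d_j+\Delta d_{j-1}}^2,\\
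B_j&=3\norm{\Delta p_j}^2+6\ip{Pp_{j-1}}{p_j}-\tfrac94\norm{\Delta h_j}^2.
\end{align*}
Then
\begin{equation}\label{ident}
6I^1_j+2I^2_j+I^3_j=E_j-E_{j-1}+A_j+B_j.
\end{equation}
To check this, expand
\begin{align*}
E_j={}&3\norm{p_j}^2+\tfrac94\norm{\Delta h_j}^2+\tfrac{17}6\norm{d_j}^2-\tfrac53\ip{d_j}{d_{j-1}}+\tfrac{11}6\norm{d_{j-1}}^2\\
&+\ip{d_j}{2h_{j-1}-6h_j}+4\ip{d_{j-1}}{\Delta h_j},\\
A_j={}&\tfrac94\norm{\Delta h_{j-1}}^2-\ip{\Delta h_{j-1}}{d_j+3d_{j-1}-4d_{j-2}}+\tfrac16\norm{d_j}^2+\norm{d_{j-1}}^2+\tfrac{11}6\norm{d_{j-2}}^2\\
&+\tfrac23\ip{d_j}{d_{j-1}}-\ip{d_j}{d_{j-2}}-\tfrac83\ip{d_{j-1}}{d_{j-2}}.
\end{align*}
Both sides of \eqref{ident} then equal
\begin{align*}
&6\ip{\Delta p_j+Pp_{j-1}}{p_j}+3\norm{d_j}^2-\ip{d_j}{d_{j-1}}-\ip{d_j+d_{j-1}}{d_{j-2}}\\
&\quad+\ip{d_j}{h_{j-1}+h_{j-2}-6h_j}+\ip{d_{j-1}}{4h_j-h_{j-1}+h_{j-2}}.
\end{align*}

Since $P\succeq0$, we have $4\ip{Pp_{j-1}}{p_j}\ge-\ip{P\Delta p_j}{\Delta p_j}$. By Assumption~\ref{a:step}, there is $\mu>0$ with
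\[
B_j\ge\tfrac34\ip{(4I-2P-3H^\top H)\Delta p_j}{\Delta p_j}\ge2\mu\norm{\Delta p_j}^2.
\]

We treat the errors by summation by parts. Let
\[
G_j=6\ip{e_j}{p_j}+2\ip{f_j}{d_j}+\ip{f_j+f_{j-1}}{d_j+d_{j-1}}.
\]
The weighted sum of the right sides of \eqref{I1}--\eqref{I3} equals
\[
G_j-G_{j-1}-6\ip{e_{j-1}}{\Delta p_j}-2\ip{f_{j-1}}{\Delta d_j}-\ip{f_{j-1}+f_{j-2}}{\Delta d_j+\Delta d_{j-1}}.
\]
Set $V_j=E_j+\mu\norm{\Delta p_j}^2-G_j$ for $j\ge2$. We obtain
\[
V_j-V_{j-1}+\big[\mu\norm{\Delta p_j}^2+\mu\norm{\Delta p_{j-1}}^2+A_j\big]\le C(\delta_{j-1}+\delta_{j-2})(\norm{\Delta r_j}+\norm{\Delta r_{j-1}}).
\]
The bracket is a nonnegative quadratic form in $(\Delta r_j,\Delta r_{j-1})$. If it vanishes, then $\Delta p_j=\Delta p_{j-1}=0$, and then $4\Delta d_{j-1}+\Delta d_j=\Delta d_{j-1}+\Delta d_j=0$. So the form is positive definite, and Young's inequality gives \eqref{V1}.

Assumption~\ref{a:step} also gives $\norm{h_j}^2\le\frac43\norm{p_j}^2$, so $4|\ip{h_j}{d_j}|\le\frac83\norm{p_j}^2+2\norm{d_j}^2$. Hence
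\[
E_j\ge\tfrac13\norm{r_j}^2+\tfrac1{18}\norm{d_j+d_{j-1}}^2.
\]
Since $(\delta_j)$ is bounded, Young's inequality applied to $G_j$ gives \eqref{V2}.

Finally, $E_j+\mu\norm{\Delta p_j}^2$ is a quadratic form in $(r_j,r_{j-1})$ that equals $3\norm{r_j}^2-4\ip{h_j}{d_j}$ when $r_{j-1}=r_j$. Therefore
\[
V_j=3\norm{r_j}^2-4\ip{h_j}{d_j}+O(\eta_j).
\]
Inequalities \eqref{I1} and \eqref{I2} give $\ip{Pp_j}{p_j}+\ip{h_j}{d_j}\le C\eta_j$ and $-\ip{h_j}{d_j}\le C\eta_j$. As $P\succeq0$, both $\ip{Pp_j}{p_j}$ and $|\ip{h_j}{d_j}|$ are at most $C\eta_j$. Since $Q(r_j)=\norm{r_j}^2-\ip{Pp_j}{p_j}-2\ip{h_j}{d_j}$, this proves \eqref{V3}.\qed

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
By \eqref{xbar}, every $b$ in the range of $F$ satisfies $\ip b{\bar x}\le-\norm{\bar x}^2$. Scaling the normal vectors in $b$ shows that $\ip s{\bar z}\le0$ for every normal vector $s$ of $\D$. Since $\D$ is the intersection of its supporting half-spaces, $\bar z\in\rec\D$. In the same way, $\bar w\in\rec\K^\circ=\K^\circ$.

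Taking zero normal vectors gives
\[
\ip{Pz+q}{\bar z}+\ip w{H\bar z}-\ip{Hz-g}{\bar w}\le-\norm{\bar x}^2\qquad(z\in\D,\ w\in\K^\circ).
\]
Scaling $w$ shows that $H\bar z\in\K$. Replacing $z$ by $z+t\bar z$ and letting $t\to\infty$ gives $\ip{P\bar z}{\bar z}\le\ip{H\bar z}{\bar w}\le0$. So $P\bar z=0$ and $\ip{H\bar z}{\bar w}=0$. With $w=0$ and $\iota=\inf_{z\in\D}\ip{Hz-g}{\bar w}$, we get
\begin{equation}\label{sumcert}
\ip q{\bar z}-\iota\le-\norm{\bar z}^2-\norm{\bar w}^2.
\end{equation}
By the facts just proved, every $(b_1,b_2)$ in the range of $F$ satisfies $\ip{b_1}{\bar z}\le\ip q{\bar z}$ and $\ip{b_2}{\bar w}\le-\iota$. Letting $(b_1,b_2)\to-\bar x$ gives $-\norm{\bar z}^2\le\ip q{\bar z}$ and $-\norm{\bar w}^2\le-\iota$. By \eqref{sumcert}, both are equalities.\qed

\section{Proof of Lemma~\ref{lem:norm}}\label{app:norm}
\emph{Lower bound.} Put $\phi_j=\ip{Hz_j-g}{\bar w}-\norm{\bar w}^2$. By Lemma~\ref{lem:cert}, we have $\phi_j\ge0$, $\ip{s_j}{\bar z}\le0$, $\ip{y_j}{\bar w}\le0$ and $\ip{w_{j-1}}{H\bar z}\le0$. Inserting \eqref{n1} and \eqref{n2} gives
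\begin{equation}\label{low}
\ip{r_j}{\bar x}\ge\norm{\bar x}^2+2\phi_j-\phi_{j-1}-C\delta_j.
\end{equation}
Since $\sum_{j=1}^k(2\phi_j-\phi_{j-1})\ge-\phi_0$, it follows that $\liminf_k\ip{x_k/k}{\bar x}\ge\norm{\bar x}^2$. It remains to show that $\limsup_k\norm{x_k}/k\le\norm{\bar x}$.

\emph{Upper bound.} By \eqref{V1} and \eqref{V2},
\[
\norm{r_k}^2\le C\Big(1+\sum_{j\le k}\delta_j^2\Big)=o(k).
\]
Next we show that $Q$ is close to the squared norm along the run. Let $\Gamma_k=(1+\norm{r_k})(1+\norm{x_k})$. Since $\K^\circ$ is a cone, $\ip{y_k}{w_k}=0$, and so \eqref{n2} gives $|\ip{Hz_k}{w_k}|\le C\Gamma_k$. From $\ip{s_k}{z_k-z_0}\ge0$ and \eqref{n1}, we get $\ip{Pz_k}{z_k}+\ip{Hz_k}{w_k}\le C\Gamma_k$. Therefore $Q(x_k)\ge\norm{x_k}^2-C\Gamma_k$.

Fix $x'$ and $b\in F(x')$, and put $t_j=\norm{x_j-x'}$. The previous paragraph gives $Q(x_k-x')\ge t_k^2-o(k)(1+t_k)$. By \eqref{incl} and the monotonicity of $F$,
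\[
Q(x_j-x')-Q(x_{j-1}-x')+Q(r_j)=2\ip{Mr_j}{x_j-x'}\le2(\norm b+\delta_j)t_j.
\]
Summing, and using $\sum_{j\le k}|Q(r_j)|=o(k^2)$, we obtain
\[
t_k^2\le o(k)\,t_k+o(k^2)+2\sum_{j=1}^k(\norm b+\delta_j)t_j.
\]
At each $k$ with $t_k/k=\max_{1\le j\le k}t_j/j$, this gives $(t_k/k)^2\le C(1+t_k/k)$. So $\ell=\limsup_kt_k/k$ is finite. Dividing by $k^2$ now gives $\ell^2\le\norm b\,\ell$. Thus $\limsup_k\norm{x_k}/k\le\norm b$, and the infimum of $\norm b$ over the range of $F$ is $\norm{\bar x}$.\qed

\section{Proof of Lemma~\ref{lem:diff}}\label{app:diff}
We compare a late chord of the run with an early chord spanning the same number of steps, as in classical proofs of Lemma~\ref{lem:bbr} \cite{BBR,RS}. Here that number is of order $\sqrt k$. Such a chord is long enough to absorb the errors and the indefiniteness of $Q$. It is also short enough for $r_j$ to be nearly constant along it.

By Assumption~\ref{a:err}, $\sum_{j=k}^{2k}\delta_j^2\to0$. The Cauchy--Schwarz inequality on dyadic intervals gives $\sum_{j\le k}\delta_j=o(\sqrt k)$. Let $R_k=1+\max_{j\le k}\norm{r_j}$. By \eqref{V3}, $|V_j|\le CR_k^2$ for $3\le j\le k$.

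Fix a positive integer $N$. Below, the constants $C$ do not depend on $N$, the index $k$ is large, and $o(1)$ refers to $k\to\infty$ with $N$ fixed.

\emph{Step 1: a nearly straight chord.} Let $k_0=\lfloor2^{-N^4}k\rfloor$. The interval $[k_0-1,k]$ is covered by a number of dyadic intervals that is bounded for fixed $N$, so $\sum_{j=k_0-1}^k\delta_j^2=o(1)$. Summing \eqref{V1} gives
\[
\sum_{k_0<j\le k}\norm{\Delta r_j}^2\le CR_k^2.
\]
One of the intervals $(K,2K]$ with $K=2^ik_0$ and $0\le i<N^4$ contributes at most $CR_k^2/N^4$ to this sum. Put $L=\lceil N\sqrt K\rceil$. The interval contains at least $K/(2L)$ disjoint blocks of $L$ consecutive integers. So one block $(a,a+L]$ contributes at most $CR_k^2L/(KN^4)$. By the Cauchy--Schwarz inequality,
\[
\sum_{a<j\le a+L}\norm{\Delta r_j}\le CR_k/N.
\]
Write $u_j=x_{j+L}-x_j$. Then $\norm{r_{a+L}-u_a/L}\le CR_k/N$ and $\eta_{a+L}\le CR_k^2/N$. By \eqref{V1} and \eqref{V3},
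\begin{equation}\label{step1}
V_k\le V_{a+L}+o(1)\le3Q(u_a)/L^2+CR_k^2/N.
\end{equation}

\emph{Step 2: comparison with the first chord.} Let $1\le j\le a$. Apply the monotonicity of $F$ to \eqref{incl} at the indices $j$ and $j+L$. Since $r_{j+L}-r_j=\Delta u_j$, this gives
\[
Q(u_j)-Q(u_{j-1})+Q(\Delta u_j)=2\ip{M\Delta u_j}{u_j}\le2(\delta_j+\delta_{j+L})LR_k.
\]
We have $|Q(\Delta u_j)|\le CR_k^2$ and $a+L\le2K$. Summing over $j$ yields
\[
\frac{Q(u_a)}{L^2}\le Q\Big(\frac{x_L-x_0}L\Big)+\frac{CR_k^2K}{L^2}+\frac{4R_k}L\sum_{j\le2K}\delta_j.
\]
As $k\to\infty$, both $K$ and $L$ tend to infinity. The first term on the right tends to $Q(\bar x)=\norm{\bar x}^2$ by Lemmas~\ref{lem:cert} and~\ref{lem:norm}. The second is at most $CR_k^2/N^2$, and the third is $o(1)R_k$. With \eqref{step1}, we conclude that
\begin{equation}\label{step2}
V_k\le3\norm{\bar x}^2+CR_k^2/N\qquad\text{for all large }k.
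\end{equation}

\emph{Step 3: the upper limit of the energy.} For a large enough $N$, \eqref{V2} and \eqref{step2} give $\norm{r_k}\le C+R_k/2$ for all large $k$. So $(R_k)$ is bounded. Since $N$ is arbitrary in \eqref{step2}, $\limsup_kV_k\le3\norm{\bar x}^2$.

\emph{Step 4: convergence.} We have $2\phi_j-\phi_{j-1}=\phi_{j+1}-\ip{H\Delta p_{j+1}}{\bar w}$ and $\phi_{j+1}\ge0$. So \eqref{low} gives
\begin{equation}\label{low2}
0\le\norm{r_j-\bar x}^2\le\norm{r_j}^2-\norm{\bar x}^2+C(\norm{\Delta r_{j+1}}+\delta_j).
\end{equation}
By \eqref{V1} and Step~3, the sums $\sum_{k<j\le2k}\norm{\Delta r_j}^2$ are bounded. Hence there are indices $j=j(k)\in(k,2k)$ with $\norm{\Delta r_j}+\norm{\Delta r_{j+1}}\to0$. Using \eqref{V1}, \eqref{V3} and \eqref{low2} in turn,
\[
V_k\ge V_{j(k)}-o(1)\ge3\norm{r_{j(k)}}^2-o(1)\ge3\norm{\bar x}^2-o(1).
\]
Thus $V_k\to3\norm{\bar x}^2$. Now \eqref{V1} gives $\Delta r_k\to0$, then \eqref{V3} gives $\norm{r_k}\to\norm{\bar x}$, and \eqref{low2} gives $r_k\to\bar x$.\qed

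\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection*{The step size}
Consider the symmetric matrix
\[
W(t)=(t-1)^2I+(t-1)\alpha P+(2t-1)\alpha^2H^\top H.
\]
It is positive definite for large negative $t$, whereas $W(-1)=4I-2\alpha P-3\alpha^2H^\top H$ is not. So $W(t)\zeta=0$ for some $t\le-1$ and $\zeta\ne0$. Substitution shows that
\[
z^j=t^j\zeta,\qquad v^j=\frac t{t-1}\,\alpha Hz^j,\qquad w^{j+1}=\frac{2t-1}{t-1}\,\alpha Hz^j
\]
is an exact run. Its differences $z^j-z^{j-1}=(t-1)t^{j-1}\zeta$ do not converge.

\subsection*{The tolerances}
We build a set with infinitely many facets, across which the iterates drift. On each new facet the iteration is a weakly damped oscillator, and the errors drive it at resonance.

\emph{Step 1: the family of problems.} Let $\e_1,\e_2,\e_3$ be the standard basis of $\R^3$. Take $P=0$, $\alpha q=-\e_1$, $\alpha H=\sigma\e_3^\top$, $g=0$ and $\K=\{0\}$. With an exact dual step, Algorithm~\ref{alg} becomes
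\begin{equation}\label{toy}
w^{j+1}=v^j+\sigma[z^j]_3,\qquad\hat z^{j+1}=\pi_\D[z^j+\e_1-\sigma w^{j+1}\e_3],\qquad v^{j+1}=v^j+\sigma[z^{j+1}]_3.
\end{equation}
We call $\norm{(z^{j+1},v^{j+1})-(z^j,v^j)}$ the length of a step. By \cite[Prop.~1]{YT}, under \eqref{old} the exact map $(z^j,v^j)\mapsto(z^{j+1},v^{j+1})$ is averaged in the Euclidean norm. Here \eqref{old} holds because $\sigma<1$. So the lengths of consecutive exact steps do not increase.

Let $\varphi_i=2^{-i-1}$, $b_i=(\cos\varphi_i,-\sin\varphi_i,0)$ and $t_i=(\sin\varphi_i,\cos\varphi_i,0)$. For numbers $\theta_i\in(0,1]$ and $\beta_i\ge1$ chosen below, put
\[
n_i=\theta_ib_i-\e_3,\qquad\D_i=\{z:\ip{n_l}z\le\beta_l,\ 1\le l\le i\},\qquad\D=\bigcap_{i\ge1}\D_i.
\]
All these sets contain the ball of radius $1/2$ about the origin.

Consider the problem over $\D_i$ or over $\D$. It is feasible, so $\bar w=0$. Lemma~\ref{lem:cert} also gives $[\bar z]_3=0$, $\ip{b_i}{\bar z}\le0$ and $\norm{\bar z}^2=\ip{\e_1}{\bar z}$. Since $\e_1=\cos\varphi_i\,b_i+\sin\varphi_i\,t_i$, we get $\norm{\bar z}\le\sin\varphi_i<\varphi_i$. For $\D$ this holds for all $i$, so $\bar x=0$. For $\D_i$, Theorem~\ref{thm:main} shows that
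\begin{equation}\label{settle}
\text{every exact run over $\D_i$ eventually has steps of length at most $\varphi_i$.}
\end{equation}

We construct the run in stages. After stage $i$, we will have a finite run over $\D_i$ whose last step is exact and has length at most $\varphi_i$. In stage~1, take $\theta_1=\beta_1=1$ and use \eqref{settle}.

By the hypothesis on $(\epsilon_j)$, there is $\tau\in(0,1]$ such that $\epsilon_{2J}\ge\tau/\sqrt J$ for infinitely many integers $J$. Put $\kappa=\tau/6$.

\emph{Step 2: reaching the new facet.} Let $i\ge2$, and suppose that the run so far ends at index $k$. Choose $\beta_i\ge1$ with $\beta_i\ge2\norm{\hat z^j}$ for all $j\le k$. For any $\theta_i\in(0,1]$, the earlier exact projections then lie in $\D_i$. So the run so far is also a run over $\D_i$, with an exact last step.

Take a large $J>k$ with $\epsilon_{2J}\ge\tau/\sqrt J$, and set $\theta=\theta_i=1/\sqrt J$. Constants $C_i$ may depend on the earlier stages but not on $J$. Let $(\tilde z^j,\tilde v^j,\tilde w^j)$ be the exact continuation over $\D_i$. Its steps have length at most $\varphi_{i-1}\le1/4$. By \eqref{toy}, for $j>k$,
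\begin{equation}\label{quiet}
\sigma|[\tilde z^j]_3|\le\varphi_{i-1},\qquad|\tilde w^{j+1}-\tilde w^j|\le3\varphi_{i-1}.
\end{equation}
Since $\ip{n_i}{\tilde z^j}\le\beta_i$, it follows that $\ip{b_i}{\tilde z^j}\le C_i\sqrt J$.

For $l\le i$ we have
\[
b_l=\cos(\varphi_l-\varphi_i)\,b_i-\sin(\varphi_l-\varphi_i)\,t_i.
\]
Hence $\ip{n_l}{t_i}\le0$, so projecting onto $\D_i$ does not decrease the component along $t_i$. By \eqref{toy}, $\ip{t_i}{\tilde z^j}\ge j\sin\varphi_i-C_i$. Combining these estimates, for large $J$,
\begin{equation}\label{slack}
\ip{n_l}{\tilde z^j}\le-J/C_i\qquad(l<i,\ j\ge J).
\end{equation}
Thus only the $i$-th constraint can be active for $j\ge J$, and
\[
\tilde z^j+\e_1-\sigma\tilde w^{j+1}\e_3=\tilde z^{j+1}+\mu_jn_i
\]
for some $\mu_j\ge0$. The inner product with $b_i$ gives $\theta\mu_j\ge\cos\varphi_i-\frac14\ge\frac12$. Therefore $\mu_j\ge\sqrt J/2$ and $\ip{n_i}{\tilde z^{j+1}}=\beta_i$.

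\emph{Step 3: resonance.} Let $u=(b_i+\theta\e_3)/\sqrt{1+\theta^2}$ and $\omega=\sigma[u]_3$. Then
\[
\norm u=1,\qquad\ip u{n_i}=0,\qquad\omega\le1/\sqrt J,\qquad\sigma\e_3=\omega u-\frac\sigma{1+\theta^2}\,n_i.
\]
With $\psi_{-1}=0$, define for $0\le l\le J$
\[
\psi_l=\kappa\omega l\sin(\omega l),\qquad a_l=(\psi_l-\psi_{l-1})/\omega,\qquad\chi_l=2\psi_l-\psi_{l-1}.
\]
The mean value theorem gives $|a_l|\le2\kappa\omega l\le\sqrt J$. Also $|\chi_l|\le3\kappa\omega l\le\sqrt J/2$.

Follow the exact continuation up to index $J$, and for $0\le l\le J$ set
\[
z^{J+l}=\tilde z^{J+l}+a_lu,\qquad v^{J+l}=\tilde v^{J+l}+\psi_l,\qquad w^{J+l+1}=\tilde w^{J+l+1}+\chi_l.
\]
The first and third equations in \eqref{toy} hold by construction. For $j=J+l<2J$, the point to be projected is
\[
\big[\tilde z^{j+1}+(a_l-\omega\chi_l)u\big]+\Big(\mu_j+\frac{\sigma\chi_l}{1+\theta^2}\Big)n_i.
\]
The coefficient of $n_i$ is nonnegative. The bracketed point satisfies the $i$-th constraint with equality. It is within $2\sqrt J$ of $\tilde z^{j+1}$, so by \eqref{slack} it satisfies the other constraints when $J$ is large. It is therefore the exact projection $\hat z^{j+1}$ onto $\D_i$, and
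\[
z^{j+1}-\hat z^{j+1}=(a_{l+1}-a_l+\omega\chi_l)u.
\]
For $l=0$, this coefficient is $\kappa\sin\omega$. For $l\ge1$, it equals
\[
\frac{\psi_{l+1}-2\psi_l+\psi_{l-1}+\omega^2\psi_l}\omega+\omega^2a_l=\kappa\big[(2\cos\omega-2+\omega^2)\,l\sin(\omega l)+2\sin\omega\cos(\omega l)\big]+\omega^2a_l.
\]
In both cases,
\[
\norm{z^{j+1}-\hat z^{j+1}}\le\kappa\big(\tfrac1{12}\omega^4J+2\omega+2\omega^3J\big)\le5\kappa\omega\le\tau/\sqrt J\le\epsilon_{2J}\le\epsilon_j.
\]
So these steps respect the tolerances.

Uniformly for $2\le l\le J$, we have $\chi_l-\chi_{l-1}=\kappa\omega^2l\cos(\omega l)+O(\omega)$. As $J\to\infty$, we have $\omega\to0$, $\omega J\to\infty$ and $\omega^2J\to\sigma^2$. For large $J$, some $l\in[J/2,J)$ therefore has $\cos(\omega l)\ge0.9$ and $\chi_l-\chi_{l-1}\ge\kappa\sigma^2/3$. By \eqref{quiet},
\begin{equation}\label{spike}
|w^{J+l+1}-w^{J+l}|\ge\kappa\sigma^2/3-3\varphi_{i-1}.
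\end{equation}
From index $2J$, take exact steps over $\D_i$ until one has length at most $\varphi_i$, as \eqref{settle} permits. This completes stage $i$.

\emph{Step 4: the limiting problem.} By the choice of the $\beta_i$, every exact projection in every stage satisfies all later constraints. It lies in $\D$, so it is also the projection onto $\D$. The infinite sequence is thus a run over $\D$. Since $\varphi_i\to0$, \eqref{spike} gives $\limsup_j|w^j-w^{j-1}|\ge\kappa\sigma^2/3>0$.\qed

\end{document}
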